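# Learning Mixtures of Dice with Aperture Polylogarithmic in the Number of Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population consists of biased $n$-faced dice, and a learner sees only $K$ rolls of each sampled die. Rabani, Schulman and Swamy showed how to learn the population when its dice lie on a line segment. Later algorithms reach transportation error $W$ with $2k-1$ rolls if there are $k$ types of dice, and with $\tilde O(d^{11}/W^{10})$ rolls if the dice lie in a $d$-dimensional subspace.

We show that no linear structure is needed, and that the number of rolls can be polylogarithmic in the covering number of the population. For $k$ arbitrary types, $\log^{3+o(1)}(k/W)/W$ rolls suffice, and $\Omega(\log(kW)/W)$ are necessary when $kW$ is large. For dice on an unknown $d$-dimensional Lipschitz surface, $\tilde O(d^3/W)$ rolls suffice. The sample size is linear in $n$.

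## 1 Introduction

**Problem statement.** A *die* is a point $p$ in the simplex $\Delta_n$ of distributions on $[n]$, and a *mixture* is a probability measure $\theta$ on $\Delta_n$. Each sample point is obtained by drawing a hidden die from $\theta$ and rolling it $K$ times. The number $K$ is the *aperture*. The goal is to learn $\theta$.

The problem is due to Rabani, Schulman and Swamy [12]. Their main theorem concerns mixtures supported on a line segment. Using $n\log^{O(1)}n\cdot W^{-O(1)}$ dice, each rolled twice, it reduces such a mixture to a mixture of coins at a cost of $W$ in accuracy. They then learn the coins with aperture $O(1/W^2)$. The optimal aperture for coins is now known to be $\Theta(1/W)$ [9, 15, 19].

The theorem has been extended in two directions. For *$k$-spike* mixtures, which are supported on $k$ dice, aperture $2k-1$ is necessary and sufficient for exact identification [13, 18]. The algorithms of [13, 9, 4, 3] all use at least this aperture. Among them, Fan and Li [3] need $\mathrm{poly}(n,k,1/W)+(k/W)^{O(k)}$ dice and no separation assumption. Smaller apertures are known under linear independence assumptions [17, 18]. For mixtures in a $d$-dimensional subspace, Li, Rabani, Schulman and Swamy [9] use aperture $\tilde O(d^{11}/W^{10})$ and $O(d^4n^3\log n/W^6)+(d/W)^{O(d)}$ dice.

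**Motivation.** These apertures grow polynomially with the number of types or with the dimension of their span. A survey may have thousands of types of respondents and only a few answers from each. Even a population governed by one parameter can trace a curve that spans all of $\mathbb R^n$. We therefore ask what aperture is needed when the support is small only in the metric sense.

**Performance measures.** We give $\Delta_n$ the total variation metric $\frac12\|p-q\|_1$, and the cube $[0,1]^D$ the $\ell_\infty$ metric. On either space, $\mathrm{Tran}$ denotes the transportation distance, the least expected distance under a coupling of two measures. Running times count arithmetic operations, with numerical precision ignored. We write $C$ for a sufficiently large absolute constant, which may differ between statements.

Let $k\ge1$ and $d\ge0$ be integers. Call a mixture *$(k,d)$-thin* if, for every $\delta\in(0,1]$, its support can be covered by at most $k\delta^{-d}$ sets of diameter at most $\delta$. For example:

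- a $k$-spike mixture is $(k,0)$-thin;
- a mixture on a curve of length at most $k-1$ is $(k,1)$-thin, so the mixtures of [12] are $(2,1)$-thin;
- a mixture in a $d$-dimensional affine subspace, or on an $O(1)$-Lipschitz image of $[0,1]^d$, is $(2^{O(d)},d)$-thin.

Our algorithms are given $k$, $d$ and an accuracy $W\in(0,\frac12]$. Put
$$L=\ln k+(d+1)\ln\frac{d+4}{W}.$$

**Our results.** A set $A\subseteq[n]$ turns a die $p$ into a coin of bias $p(A)$. Sets $A_1,\dots,A_D$ thus define a 1-Lipschitz map $\psi(p)=(p(A_1),\dots,p(A_D))$ into the cube. We first learn the joint distribution $\psi(\theta)$ of these biases, with an aperture that does not depend on $D$.

**Theorem 1.1.** *Let $K\ge K_0=CL^3\ln L/W$ and $0<\beta\le\frac12$. Given $A_1,\dots,A_D$ and $m\ge\exp(CL^2+K_0^2/K)\ln(2D/\beta)$ dice from a $(k,d)$-thin mixture $\theta$, each rolled $K$ times, one can compute $\tilde\vartheta$ such that $\mathrm{Tran}(\psi(\theta),\tilde\vartheta)\le W$ with probability at least $1-\beta$. The running time is $\mathrm{poly}(n,m,K)\exp(De^{O(L)})$.*

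Next, two rolls per die suffice to locate any thin mixture, with no logarithmic loss in $n$.

**Theorem 1.2.** *Given $m\ge nk^2(C/W)^{2d+4}$ dice from a $(k,d)$-thin mixture $\theta$, each rolled twice, one can compute in polynomial time a subspace $U\subseteq\mathbb R^n$ of dimension $e^{O((d+1)L)}$ such that, with probability at least $0.995$,*
$$\int\min_{u\in U}\|p-u\|_1\,d\theta(p)\le W.$$

Our main result combines the two.

**Theorem 1.3.** *Let $K\ge K_0=CL^3\ln L/W$, and let $\theta$ be $(k,d)$-thin. From*
$$nk^2(C/W)^{2d+4}\ \text{ dice rolled twice}\qquad\text{and}\qquad \exp(CL^2+K_0^2/K)\ \text{ dice rolled }K\text{ times},$$
*one can compute a mixture $\tilde\theta$ such that $\mathrm{Tran}(\theta,\tilde\theta)\le W$ with probability at least $0.99$. The running time is $\mathrm{poly}(n,K)\exp(e^{O((d+1)L)})$.*

The apertures compare as follows.

| Support of $\theta$ | Earlier work | Theorem 1.3 |
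|---|---|---|
| $k\ge1/W$ arbitrary dice | $2k-1$ [9, 3] | $O(\log^3k\,\log\log k/W)$ |
| $d$-dimensional subspace | $\tilde O(d^{11}/W^{10})$ [9] | $\tilde O(d^3/W)$ |
| Curve of bounded length | not treated | $\tilde O(1/W)$ |
| $d$-dimensional Lipschitz surface | not treated | $\tilde O(d^3/W)$ |

An elementary argument gives aperture $O(L/W^2)$ (see the remark in Section 3). The difficulty is to obtain the rate $1/W$ of a single coin while paying only a power of $L$. The two costs necessarily multiply.

**Theorem 1.4.** *For $K\ge2$ and $k\ge2^{10}K$ there are two mixtures, each of at most $k$ dice with $O(\log k)$ faces, that give the same distribution of $K$ rolls and are at transportation distance $\Omega(\min\{1,\log(k/K)/K\})$.*

For $W$ below an absolute constant, $k$-spike mixtures therefore require aperture $\Omega(\min\{k,1/W\})$. They require $\Omega(\log(kW)/W)$ once $kW$ exceeds an absolute constant. Together with Theorem 1.3 and the bound $2k-1$, this shows that **the optimal aperture for $k$ arbitrary dice is $\min\{k,1/W\}$, up to a factor polylogarithmic in $k$.** For $W=k^{-a}$ with $0<a<1$, it is $k^{a+o(1)}$.

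The term $K_0^2/K$ in the sample size has the form known to be necessary for one coin [19]. We do not determine the right power of $L$, and for a segment itself the known aperture $O(1/W)$ is smaller than ours by logarithmic factors. Our running time is polynomial in $n$, but exponential in $\mathrm{poly}(k/W)$ for fixed $d$.

**Organization.** Section 2 treats several coins and contains the main new argument. Section 3 treats dice, and Section 4 proves the lower bound. Routine calculations are in the appendices.

## 2 The Problem of Several Coins

For a probability measure $\vartheta$ on $[0,1]^D$ and $\omega\in\mathbb Z^D$, write $\hat\vartheta(\omega)=\int e^{i\omega\cdot y}d\vartheta(y)$. With $K$ rolls we can estimate the coefficients with $\|\omega\|_1\le K/8$. Multivariate Jackson theorems, as used in [9, 15, 11], turn such information into a transportation bound that loses a power of $D$. We will need $D\approx k^2$, so we cannot afford that loss. The next theorem replaces the dimension by the logarithm of a covering number.

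Fix integers $\ell,T\ge1$ and $\gamma\in(0,1]$, and put
$$H=\sum_{j=1}^T\frac1j,\qquad \Omega=\frac{4eTH}{\gamma},\qquad \Lambda=2^{500\ell^2}.$$

**Theorem 2.1.** *Suppose the supports of $\vartheta$ and $\vartheta'$ are together covered by $2^\ell$ sets of diameter at most $\gamma$. If $|\hat\vartheta(\omega)-\hat\vartheta'(\omega)|\le\xi$ whenever $\|\omega\|_1\le\Omega$, then*
$$\mathrm{Tran}(\vartheta,\vartheta')\le56\gamma\ell+\Lambda(\xi+2e^{-T}).$$

We round points randomly to a grid and cut the rounded support into small pieces with a shallow decision tree. A node of the tree may contain many tests, but only $O(\ell)$ of them can fire on any one covering set that reaches it. This gives the pieces short formulas that are valid on the support. Averaging over the rounding turns the formulas into functions with small Fourier tails.

The construction borrows several ideas. Splitting around coordinate medians is related to Indyk's data structure for $\ell_\infty$ [6]. Geometrically distributed thresholds come from low-diameter decompositions [10]. Sampling at doubling rates comes from isolation and from probabilistic polynomials for OR [16, 1]. The rounding noise follows Ingham [7].

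### 2.1 Proof of Theorem 2.1: a shallow partition of the support

A *box* is a set $\prod_{j=1}^D\{b_j,b_j+1,b_j+2\}\subset\mathbb Z^D$. Fix a nonempty family of at most $2^\ell$ boxes, with union $Z$. For $Y\in\mathbb Z^D$ put $Y_{-j}=-Y_j$.

A *test* is a pair $(j,s)$ with $j\in\{\pm1,\dots,\pm D\}$ and $s\in\mathbb Z$. It *fires* at $Y$ if $Y_j>s$. It *touches* a box if it fires somewhere on the box, and *kills* the box if it fires everywhere on it. Thus
$$(j,s+2)\text{ touches a box}\iff(j,s)\text{ kills it}.\tag{1}$$

**Lemma 2.2.** *Let $1\le\tau\le2\ell$ be an integer, and consider at most $2^\tau$ tests $(j,s_j)$ with distinct indices $j$. There are sets $E_0,\dots,E_\tau$ of tests of the form $(j,s_j+2t)$, $0\le t\le\tau$, such that:*

*(a) $E_\tau$ contains all the tests $(j,s_j+2\tau)$;*

*(b) for each $u$, a box killed by no test in $E_0\cup\dots\cup E_{u-1}$ is touched by at most $16\ell$ tests of $E_u$.*

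*Proof.* Put $(j,s_j+2t)$ in $E_u$ with probability $2^{t+u-2\tau}$, independently for all $j,t,u$. Then (a) always holds.

Fix a box. Let $X_u$ count the tests of $E_u$ that touch it, and let $\kappa_u$ be the expected number that kill it. We have $\mathrm E X_0\le2$. For $u\ge1$, the tests with $t=0$ contribute at most $1$ to $\mathrm EX_u$. For $t\ge1$, the choice $(j,t,u)$ is four times as likely as $(j,t-1,u-1)$. By (1), therefore, $\mathrm EX_u\le1+4\kappa_{u-1}$.

Now $\mathrm E(5/4)^{X_u}\le e^{\mathrm EX_u/4}$. For $u\ge1$, the probability that no test of $E_{u-1}$ kills the box is at most $e^{-\kappa_{u-1}}$, and this event is independent of $X_u$. By Markov's inequality, (b) fails for a given box and a given $u\ge0$ with probability at most $e^{1/2}(4/5)^{16\ell}<2^{1-4\ell}$. There are at most $2^\ell(2\ell+1)\le2^{3\ell}$ such pairs, so with positive probability none fails. ∎

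A *list tree* is a rooted tree in which each internal node holds a finite ordered list of tests. The node sends a point to the child associated with the first test that fires, or to a *default* child if none fires. The *region* of a node is the set of points of $Z$ that reach it. Nodes with empty regions are deleted. A box is *live* at a node if it meets the region.

**Lemma 2.3.** *There is a list tree of depth at most $6\ell$ such that every leaf region has $\ell_\infty$ diameter at most $26\ell$, and at every internal node each live box is touched by at most $16\ell$ tests of the list.*

*Proof.* We build the tree in rounds. Suppose a round starts at a node with $\nu$ live boxes. For each $j$, let $s_j$ be the least integer such that $(j,s_j)$ touches at most $\nu/2$ of them. The tests $(j,s_j-1)$ and $(-j,s_{-j}-1)$ each touch more than half, so they touch a common box. Hence initially
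$$s_j+s_{-j}\le2.\tag{2}$$

The round has phases $a=1,2,4,\dots$, and keeps the following invariant: at the start of phase $a$, every test $(j,s_j)$ touches at most $\nu2^{-a}$ of the boxes live at the current node. If $2^a>\nu$, we make the current node a leaf. Otherwise we put $\tau=2a$ and do the following.

(i) Scan the indices $j$. Select $j$ if $(j,s_j+2\tau)$ kills more than $\nu2^{-2a}$ live boxes not killed by the corresponding tests of previously selected indices. At most $2^\tau$ indices are selected.

(ii) Apply Lemma 2.2 to the selected tests $(j,s_j)$. Starting at the current node, build a path of $\tau+1$ nodes with lists $E_0,\dots,E_\tau$, joined by default edges. Start a new round at every non-default child.

(iii) Move to the default child of the last node, and increase every $s_j$ by $2\tau+2$.

A box live at the node with list $E_u$ is killed by no earlier list on the path. So Lemma 2.2(b) gives the bound $16\ell$.

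To check the invariant, use the values $s_j$ from before step (iii). By Lemma 2.2(a), a box live at the end of the path is killed by no selected test $(j,s_j+2\tau)$. By the selection rule, every test $(j,s_j+2\tau)$ kills at most $\nu2^{-2a}$ such boxes. By (1), this is the invariant for phase $2a$.

Every executed phase has $a\le\log_2\nu\le\ell$ and raises the thresholds by $4a+2\le6a$. The total increase in a round is at most $12\ell$. At the leaf of the round no test $(j,s_j)$ touches a live box, so $-s_{-j}\le Y_j\le s_j$ throughout the region. By (2), its diameter is at most $2+24\ell\le26\ell$.

Finally, phases $1,2,4,\dots,a$ together use at most $6a$ nodes. A round started during phase $a$ has at most $\nu2^{-a}$ live boxes, because they are all touched by one test $(j,s_j)$. By induction on $\nu$, the subtree of a round has depth at most $6\log_2\nu$. ∎

A *conjunction* is the indicator of a condition "$Y_j=u_j$ for all $j\in I$", where $I\subseteq[D]$. Its *cost* is $8^{|I|}$. An *expression* is a finite linear combination of conjunctions. Its cost is the sum of their costs, weighted by the absolute values of the coefficients. A product of two conjunctions is zero or a conjunction, so cost is submultiplicative.

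**Lemma 2.4.** *For each leaf region $R$ of this tree there is an expression $G_R$ that agrees with $\mathbf 1_R$ on $Z$. The costs of all the $G_R$ sum to at most $\Lambda$.*

*Proof.* Consider an internal node, and let $z_1,z_2,\dots$ be the indicators that its tests fire. Its branching functions are $z_e\prod_{e'<e}(1-z_{e'})$ and $\prod_e(1-z_e)$. Expand them into monomials $z_S=\prod_{e\in S}z_e$. Each monomial occurs at most twice in total, with coefficient $\pm1$.

A monomial $z_S$ involves at most $|S|$ coordinates, and is a sum of distinct conjunctions on those coordinates. Delete the conjunctions that vanish on all live boxes. This changes no value on the region of the node.

If a conjunction from $z_S$ is nonzero somewhere on a given live box, then every test in $S$ touches that box. There are at most $3^{|S|}$ such conjunctions for that box and that $S$. Summing over $S$ and over boxes, at most $2^\ell4^{16\ell}$ conjunctions remain, each on at most $16\ell$ coordinates. The branching functions thus have expressions, valid on the region, of total cost at most
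$$2\cdot2^\ell\cdot32^{16\ell}\le2^{82\ell}.$$

Let $G_R$ be the product of these expressions along the path to $R$. By induction, each partial product agrees on $Z$ with the indicator of the region reached. Indeed, the next factor is correct on that region, and the partial product is zero on the rest of $Z$. The total cost is at most $(2^{82\ell})^{6\ell}\le\Lambda$. ∎

For a Fourier series $F(y)=\sum_\omega F_\omega e^{i\omega\cdot y}$ in any number of variables, define
$$\|F\|_*=\sum_\omega|F_\omega|\,v(\omega),\qquad v(\omega)=\exp\big(T\min\{1,\|\omega\|_1/\Omega\}\big).$$
Since $v(\omega+\omega')\le v(\omega)v(\omega')$, this norm is submultiplicative. The next lemma is proved in Appendix A.

**Lemma 2.5.** *There is a random variable $\zeta$ with $|\zeta|\le\gamma/2$ such that, for every integer $u$, the function $\varphi_u(y)=\Pr[\lfloor(y+\zeta)/\gamma\rfloor=u]$ agrees on $[0,1]$ with a Fourier series of norm at most $8$.*

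*Proof of Theorem 2.1.* Round $y\in[0,1]^D$ to $Y(y)$ by $Y_j=\lfloor(y_j+\zeta_j)/\gamma\rfloor$, where the $\zeta_j$ are independent copies of $\zeta$. All possible roundings of a set of diameter at most $\gamma$ lie in one box. Apply Lemmas 2.3 and 2.4 to the boxes of the covering sets.

By Kantorovich–Rubinstein duality it suffices to bound $\int f\,d(\vartheta-\vartheta')$ for 1-Lipschitz $f$ with $|f|\le1$. Extend $f$ to $\mathbb R^D$ by clamping each coordinate to $[0,1]$. Choose a point $Y_R$ in each leaf region, and put
$$F(y)=\sum_Rf(\gamma Y_R)\,\mathrm E\,G_R(Y(y)).$$

If $y$ lies in either support, then $Y(y)\in Z$. So $F(y)$ is the expectation of $f(\gamma Y_R)$, where $R$ is the region containing $Y(y)$. Hence
$$|F(y)-f(y)|\le26\gamma\ell+\tfrac32\gamma\le28\gamma\ell.$$

The expectation of a conjunction is $\prod_{j\in I}\varphi_{u_j}(y_j)$. By Lemma 2.5, it agrees on the cube with a series of norm at most $8^{|I|}$. Thus $F$ agrees on the cube with a series of norm at most $\Lambda$. In $\int F\,d(\vartheta-\vartheta')$, the frequencies with $\|\omega\|_1\le\Omega$ contribute at most $\Lambda\xi$. The others have $v(\omega)=e^T$ and contribute at most $2\Lambda e^{-T}$. ∎

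### 2.2 Proof of Theorem 1.1: learning the joint distribution of the biases

Let $\vartheta=\psi(\theta)$, and choose
$$\ell=\lceil20L\rceil,\qquad\gamma=1/\lceil112\ell/W\rceil,\qquad T=\lceil\ln(20\Lambda/W)\rceil.$$
Then $T=O(L^2)$ and $\Omega=O(L^3\ln L/W)$, so $K\ge K_0\ge8\Omega$.

Since $\psi$ is 1-Lipschitz, the support of $\vartheta$ is covered by $N_0=k(2/\gamma)^d$ sets of diameter at most $\gamma/2$. We have $2/\gamma\le9040L/W$, $d\le L$, and $d\ln\frac{L}{d+4}\le L$. Hence
$$\ln(2N_0)\le(2+\ln9040)L\le\ell\ln2.\tag{3}$$
Call a subcube of $[0,1]^D$ a *cell* if it has side $\gamma$ and corners in $\frac\gamma2\mathbb Z^D$. Each covering set lies in a cell.

The following estimator is constructed in Appendix A.

**Lemma 2.6.** *If $\|\omega\|_1\le\Omega\le K/8$, there is an explicit statistic $X_\omega$ of $K$ rolls with $|X_\omega|\le e^{4\Omega^2/K}$ and $|\mathrm EX_\omega-\hat\vartheta(\omega)|\le e^{-K/3}\le e^{-T}$.*

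The algorithm has three steps.

(1) For each $\omega$ with $\|\omega\|_1\le\Omega$, let $\bar X_\omega$ be the average of $X_\omega$ over the sample.

(2) For every choice of at most $N_0$ cells, consider probability measures on the points of those cells that lie on the grid of spacing $\gamma/(2\lceil\Omega e^T\rceil)$. Use linear programming to look for one whose coefficient at each such $\omega$ is within $3e^{-T}$ of $\bar X_\omega$, in both real and imaginary parts.

(3) Output any measure $\tilde\vartheta$ that is found.

There are at most $(2D+1)^\Omega$ frequencies. By Hoeffding's inequality,
$$O\Big(e^{2T+8\Omega^2/K}\big(\Omega\ln(2D+1)+\ln(1/\beta)\big)\Big)$$
dice ensure, with probability at least $1-\beta$, that $|\bar X_\omega-\hat\vartheta(\omega)|\le2e^{-T}$ for all of them. Since $\Omega=e^{O(L)}$, the sample in the theorem is large enough. Assume this event.

Rounding $\vartheta$ to the grid within its own cells changes each of these coefficients by at most $e^{-T}$. So step (2) finds a measure. Any measure it finds has coefficients within $5\sqrt2\,e^{-T}\le8e^{-T}$ of those of $\vartheta$. By (3), Theorem 2.1 applies and gives
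$$\mathrm{Tran}(\vartheta,\tilde\vartheta)\le56\gamma\ell+10\Lambda e^{-T}\le W.$$
There are at most $(2/\gamma)^{DN_0}$ linear programs, each of size $\exp(De^{O(L)})$. This gives the running time. ∎

## 3 The Dice Problem

It remains to decide which coins to examine. We use the two-roll statistics to find a subspace near most of the mixture. Spectral methods serve this purpose in [12, 13, 9]. We instead use Grothendieck's inequality, as Guédon and Vershynin [5] did for sparse graphs, which avoids logarithmic factors in $n$. A net of the subspace supplies candidate dice, and we compare them in the manner of Yatracos [20].

### 3.1 Proof of Theorem 1.2: locating the mixture with two rolls

Let $M=\int pp^Td\theta$, and let $\tilde M$ be the symmetrized empirical distribution of the pairs of rolls. Let $r$ and $\tilde r$ be their vectors of row sums. Write $\|A\|_\square=\max\{f^TAg:f,g\in[-1,1]^n\}$, and put
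$$N=k(4/W)^d,\qquad\eta=\frac{W^2}{72N},\qquad N'=k\eta^{-d}.$$
The sample size satisfies $m\ge16n/\eta^2$. The algorithm is as follows.

(1) Put $\rho_s=\tilde r_s+1/n$ and $R=\mathrm{diag}(\rho)$.

(2) Find $X\succeq0$ and a diagonal $\Gamma\succeq0$ such that
$$\tilde M\preceq X+\Gamma,\qquad\mathrm{tr}\,\Gamma\le15\eta,\qquad\mathrm{tr}(R^{-1}X)\le2N'.\tag{P}$$

(3) Output the span $U$ of the vectors $R^{1/2}x$, where $x$ ranges over the eigenvectors of $R^{-1/2}XR^{-1/2}$ with eigenvalue greater than $\eta$.

**Lemma 3.1.** *With probability at least $0.995$, $\|\tilde M-M\|_\square\le\eta$. In that event (P) is feasible and can be solved in polynomial time.*

The proof is in Appendix B. Assume this event. By the trace constraint, $\dim U\le2N'/\eta=e^{O((d+1)L)}$.

Let $f\in[-1,1]^n$ be orthogonal to $U$. Then $R^{1/2}f$ is orthogonal to the eigenvectors in step (3), so $f^TXf\le\eta f^TRf\le2\eta$. Therefore
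$$f^TMf\le\eta+f^TXf+\mathrm{tr}\,\Gamma\le18\eta.\tag{4}$$

Partition the support of $\theta$ into at most $N$ measurable parts of diameter at most $W/4$. Let the parts of positive mass have masses $\pi_i$ and means $c_i$, and let $\delta_i$ be the $\ell_1$ distance from $c_i$ to $U$. By duality, $\delta_i=f^Tc_i$ for some $f$ as above. Jensen's inequality and (4) give $\pi_i\delta_i^2\le f^TMf\le18\eta$. Hence
$$\sum_i\pi_i\delta_i\le\sum_i\sqrt{18\eta\pi_i}\le\sqrt{18\eta N}=W/2.$$
Each die is within $\ell_1$ distance $W/2$ of the mean of its part, and the theorem follows. ∎

### 3.2 Proof of Theorem 1.3

Put $w=W/14$, and now let $N=\lfloor kw^{-d}\rfloor$. Replacing $W$ by $w$ changes $L$ by at most a constant factor.

(1) Apply Theorem 1.2 with accuracy $w$ to obtain $U$, of dimension $h$.

(2) Compute a $w$-net in $\ell_1$ for $\{u\in U:\|u\|_1\le2\}$. Replace each net point by a nearest die, and call the resulting set $\mathcal C$. A *candidate* is a mixture of at most $N$ dice from $\mathcal C$ whose weights are multiples of $1/\lceil N/w\rceil$.

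(3) For every nonempty $B\subseteq\mathcal C$ with $|B|\le2N$, define $\psi_B$ by the sets $\{s:x_s>x'_s\}$ for $x,x'\in B$. Apply Theorem 1.1 with accuracy $w$ to obtain an estimate $\vartheta_B$ of $\psi_B(\theta)$. Use the same sample for all $B$, with $\beta$ equal to $0.005$ divided by the number of sets $B$.

(4) Output a candidate $\tilde\theta$ such that $\mathrm{Tran}(\psi_B(\tilde\theta),\vartheta_B)\le5w$ for all $B$.

With probability at least $0.99$, step (1) and all the calls in step (3) succeed. Assume that they do.

We first find a candidate close to $\theta$. Partition the support into at most $N$ parts of diameter at most $w$, and define $\pi_i,c_i,\delta_i$ as before. Distance to $U$ is convex, so $\sum\pi_i\delta_i\le w$. A point of $U$ nearest to $c_i$ has norm at most $2$, so some net point is within $\ell_1$ distance $\delta_i+w$ of $c_i$. Passing to a nearest die at most doubles this distance. Thus some $x_i\in\mathcal C$ has $\frac12\|x_i-c_i\|_1\le\delta_i+w$.

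Moving each part to its mean costs at most $w$, moving the means to the $x_i$ costs at most $2w$, and rounding the weights costs at most $w$. We obtain a candidate $\theta^*$ with $\mathrm{Tran}(\theta,\theta^*)\le4w$. Since each $\psi_B$ is 1-Lipschitz, $\theta^*$ passes step (4).

Let $\tilde\theta$ be any candidate that passes, and let $B$ be the union of the supports of $\tilde\theta$ and $\theta^*$. The map $\psi_B$ is an isometry on $B$. Therefore
$$\mathrm{Tran}(\tilde\theta,\theta^*)=\mathrm{Tran}(\psi_B(\tilde\theta),\psi_B(\theta^*))\le10w,$$
and $\mathrm{Tran}(\theta,\tilde\theta)\le14w=W$.

To construct the net we use a barycentric spanner [2]. With polynomially many linear optimizations over the unit $\ell_1$ ball of $U$, one finds a basis inside that ball in which every point of the ball has coefficients in $[-2,2]$. Coefficients in $[-4,4]\cap(w/h)\mathbb Z$ then give a net of size at most $(8h/w+1)^h$.

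The numbers of sets $B$ and of candidates are thus $\exp(e^{O((d+1)L)})$, and each call has $D\le4N^2=e^{O(L)}$. Since $d+1\le L$, we have $\ln(2D/\beta)=e^{O(L^2)}$. The sample size and running time now follow from Theorems 1.1 and 1.2. ∎

**Remark.** If $K\ge C\ln(2D)/w^2$, Hoeffding's inequality shows that the $D$ empirical biases of a die $p$ are within expected distance $w/2$ of $\psi(p)$. With enough dice, their empirical distribution can then replace Theorem 1.1 in step (3). This is the elementary aperture $O(L/W^2)$ mentioned in the introduction. For small fixed $W$ it matches Theorem 1.4.

## 4 Proof of Theorem 1.4

We place dice on rays through a common center. Polynomials of degree below $b$ cannot distinguish two suitable distributions of directions. Terms of degree $b$ or more are controlled by the following lemma, proved in Appendix C.

**Lemma 4.1.** *For $2\le b\le K$ there is a signed measure $\tau$ on at most $K$ points of $[-1,1]$ such that $\|\tau\|_1=1$, $\int t^j d\tau=0$ for $b\le j\le K$, and $\int t\,d\tau\ge b/(4eK)$.*

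Let $b=\min\{K,\lfloor\frac15\log_2(k/K)\rfloor\}\ge2$, and put
$$V=\sum_{i<b}\binom{10b}{i}\le(10e)^b<2^{5b}.$$
Greedy selection gives $2^{5b}$ words in $\{\pm1\}^{10b}$ at pairwise Hamming distance at least $b$. There are only $V$ multilinear monomials of degree below $b$. So some signed measure $\sigma$ on these words, with $\|\sigma\|_1=1$, annihilates all of them. Let $\chi(x)\in\{\pm1\}$ be the sign of $\sigma(x)$, chosen arbitrarily at zeros.

For a word $x$ and $t\in[-1,1]$, let $p(t,x)$ be the die with $20b+2$ faces whose probabilities are
$$\frac{1\pm t}{4}\qquad\text{and}\qquad\frac{1\pm tx_i}{40b}\quad(1\le i\le10b).$$
The distance between $p(t,x)$ and $p(t',x')$ is at least $|t-t'|/4$. If $x\ne x'$, it is also at least $|t+t'|/40$. Hence $f(p(t,x))=t\chi(x)$ is well defined and 40-Lipschitz.

Let $\mu$ be the image of $\tau\otimes\sigma$ under $p$. It is supported on at most $K2^{5b}\le k$ dice, and $\int f\,d\mu\ge b/(4eK)$.

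The probability of any sequence of $K$ rolls is a linear combination of terms $t^j\prod_{i\in I}x_i$ with $|I|\le j\le K$. If $j<b$, the term is annihilated by $\sigma$. Otherwise it is annihilated by $\tau$. So the positive and negative parts of $\mu$ have the same mass, at most $\frac12$, and after normalization they give the same distribution of $K$ rolls. Testing against $f/40$ shows that their transportation distance is at least $b/(80eK)$. ∎

## A Proofs from Section 2

*Proof of Lemma 2.5.* Let $\zeta$ be a sum of independent centered uniform variables: one of half-width $\gamma/4$, and one of half-width $\gamma/(4Hj)$ for each $j=1,\dots,T$. Then $|\zeta|\le\gamma/2$.

At frequency $\omega\neq0$, the characteristic function of the variable with index $j$ has modulus at most $4Hj/(\gamma|\omega|)$. This is at most $1/e$ when $j\le T|\omega|/\Omega$. The product over $j=1,\dots,T$ therefore has modulus at most $e/v(\omega)$.

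If $\varphi_u$ vanishes on $[0,1]$, take the zero series. Otherwise its support lies in $[-2,3]$, so its $2\pi$-periodization agrees with it on $[0,1]$. It is the convolution of the law of $\zeta$ with the indicator of an interval of length $\gamma$. Its Fourier coefficient at $\omega$ thus has modulus at most
$$\frac{\gamma}{2\pi}\min\Big\{1,\frac2{\gamma|\omega|}\Big\}\min\Big\{1,\frac4{\gamma|\omega|}\Big\}\frac{e}{v(\omega)}.$$
The norm is at most
$$\frac{e\gamma}{2\pi}\sum_{\omega\in\mathbb Z}\min\Big\{1,\frac8{\gamma^2\omega^2}\Big\}\le\frac{e\gamma}{2\pi}\Big(1+\frac{4\sqrt8}{\gamma}\Big)\le8.$$
The function is continuous, so it equals its absolutely convergent Fourier series. ∎

*Proof of Lemma 2.6.* Let $g=\sum_j\omega_j\mathbf 1_{A_j}$, so that $\|g\|_\infty\le\Omega$ and $g^Tp=\omega\cdot\psi(p)$. Put $\lambda=K/8$ and $q_u=e^{-\lambda}\lambda^u/u!$. For rolls $s_1,\dots,s_K$ define
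$$X_\omega=\sum_{u=0}^Kq_u\prod_{t=1}^u\Big(1+\frac{ig_{s_t}}{\lambda}\Big).$$
Since $\sum_{u\ge0}q_uz^u=e^{\lambda(z-1)}$, we have
$$|X_\omega|\le\exp\Big(\lambda\big(\sqrt{1+\Omega^2/\lambda^2}-1\big)\Big)\le e^{4\Omega^2/K}.$$
Given the die $p$, the expectation of $X_\omega$ is $\sum_{u\le K}q_u(1+ig^Tp/\lambda)^u$. The full series equals $e^{ig^Tp}$. As $\Omega\le\lambda$, the omitted tail has modulus at most
$$\sum_{u>K}q_u2^{u/2}\le2^{-K}e^{\lambda(2\sqrt2-1)}\le e^{-K/3}.$$
Finally, $K\ge8\Omega\ge3T$. ∎

## B Proofs from Section 3

*Proof of Lemma 3.1.* For fixed $f,g\in\{\pm1\}^n$, the quantity $f^T\tilde Mg$ is an average of $m$ independent variables in $[-1,1]$ with mean $f^TMg$. Hoeffding's inequality and a union bound give
$$\Pr[\|\tilde M-M\|_\square>\eta]\le4^ne^{-m\eta^2/2}\le4^ne^{-8n}<0.005.$$
Assume that $\|\tilde M-M\|_\square\le\eta$. Then also $\|\tilde r-r\|_1\le\eta$.

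Partition the support into at most $N'$ parts of diameter at most $\eta$, with masses $\pi_i$ and means $c_i$. Thus $\sum_i\pi_ic_i=r$. Put $c'_{is}=c_{is}\min\{1,\rho_s/r_s\}$, read as $0$ when $r_s=0$. Then $\pi_ic'_{is}\le\rho_s$, and
$$\sum_i\pi_i\|c_i-c'_i\|_1=\sum_s(r_s-\rho_s)_+\le\eta.$$
The matrix $X_0=\sum_i\pi_ic'_ic_i'^T$ satisfies $\mathrm{tr}(R^{-1}X_0)\le\sum_i\|c'_i\|_1\le N'$. A random die is at expected $\ell_1$ distance at most $3\eta$ from the vector $c'_i$ of its part. Hence $\|M-X_0\|_\square\le6\eta$, and $A=\tilde M-X_0$ has $\|A\|_\square\le7\eta$.

Grothendieck's inequality, with Krivine's bound on the constant [8], gives $\mathrm{tr}(AY)\le2\|A\|_\square$ for every $Y\succeq0$ with diagonal entries at most $1$. This maximization over $Y$ is strictly feasible. By semidefinite duality there is a diagonal $\Gamma_0\succeq0$ with $A\preceq\Gamma_0$ and $\mathrm{tr}\,\Gamma_0\le14\eta$. So (P) is feasible.

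The feasible set has radius $O(N')$. It contains a ball of radius $(\eta/n)^{O(1)}$ around $(X_0+I/(2n^2),\ \Gamma_0+\eta I/(2n))$. The ellipsoid method therefore finds a feasible point in polynomial time. ∎

## C Proofs from Section 4

*Proof of Lemma 4.1.* Let $P$ be a best uniform approximation to $t$ on $[-1,1]$ from the span of $t^b,\dots,t^K$. Put $Q(t)=t-P(t)$ and $\varepsilon=\max_{[-1,1]}|Q|$.

We use the dual characterization of best approximation [14]: the distance of a real continuous function from an $h$-dimensional subspace not containing it is attained by an annihilating signed measure of norm one on at most $h+1$ points. Here $h+1=K-b+2\le K$. It remains to show that $\varepsilon\ge b/(4eK)$.

The function $Q(\sin s)$ is a trigonometric polynomial of degree at most $K$. The maximum principle gives $|Q(\sin s)|\le\varepsilon e^{K|\mathrm{Im}\,s|}$ for complex $s$. Since $|\mathrm{Im}\,s|\le|\sin s|$, we get $|Q(z)|\le\varepsilon e^{K|z|}$ for all complex $z$. By Cauchy's estimate on the circle $|z|=j/K$, the coefficient of $t^j$ in $Q$ has modulus at most $\varepsilon(eK/j)^j$.

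At $t_0=b/(2eK)$ it follows that $|P(t_0)|\le\varepsilon\sum_{j\ge b}2^{-j}\le\varepsilon$. Hence $t_0=Q(t_0)+P(t_0)\le2\varepsilon$, as required. ∎
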